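# Exact asymptotics of the Schrijver and Laurent bounds for the orthogonality graph

Claude

*Autonomous unpublished manuscript*

**Abstract** For $n$ a multiple of 4, the Delsarte bound for the stability number of the orthogonality graph $\Omega(n)$ equals $2^n/n$. We show that Schrijver's semidefinite bound and its two strengthenings by Laurent are all asymptotic to $(M(1,4)/\pi)^2\,2^n(\ln n)^2/n^2$, where $M$ is the arithmetic-geometric mean. The gain depends on the elementary linear inequalities in these programs. Without them Laurent's three-point program has value exactly $2^n/n$, and with nonnegativity alone its value is asymptotic to $2^{n-1}/n^{3/2}$. We also show that, for a vertex-transitive graph with $N$ nodes, Laurent's first strengthening improves Schrijver's bound by a factor at most $(1+\sqrt{\vartheta'/N})^2$. For binary codes of growing length and minimum distance at least 3, this factor tends to 1.

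**Keywords** Stability number · Orthogonality graph · Semidefinite programming · Bernstein inequality

**Mathematics Subject Classification** 90C22 · 05C69 · 94B65 · 41A17

## 1 Introduction

We study the strength of semidefinite bounds for the stability number $\alpha(\Omega(n))$ of the *orthogonality graph*. This graph has node set $\{\pm1\}^n$, and two vectors are adjacent when they are orthogonal. Whenever we speak of $\Omega(n)$, we assume that $n$ is a multiple of 4, since otherwise the graph is bipartite.

The linear programming bound of Delsarte [6] coincides with the variant $\vartheta'$ of the theta number [13]. Schrijver [14] refined it using triples of words. Laurent [11] placed his bound $\ell_{\rm sch}$ within Lasserre's hierarchy and introduced two stronger bounds $\ell_{++}\le\ell_+\le\ell_{\rm sch}$. On the coding instances tested in [8,11] her strengthenings gain very little.

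The orthogonality graph appeared to behave differently. De Klerk and Pasechnik [5] proved that $\vartheta(\Omega(n))=\vartheta'(\Omega(n))=2^n/n$, and computed $\ell_{\rm sch}$ and $\ell_+$ for $16\le n\le32$. In that range both are well below the Delsarte bound, both are exact for $n=16$, and the ratio $\ell_{\rm sch}/\ell_+$ increases with $n$. Laurent's paper ends by pointing out this contrast with codes. On the other hand, $\alpha(\Omega(n))<1.99^n$ for large $n$, by a theorem of Frankl and Rödl [7]. Where between these two orders of magnitude do the semidefinite bounds lie, and how much can Laurent's strengthenings gain?

Our main result (Theorem 2 in Sect. 4) is that

$$\ell_{\rm sch}(\Omega(n))\sim\ell_+(\Omega(n))\sim\ell_{++}(\Omega(n))\sim\gamma\,\frac{2^n(\ln n)^2}{n^2},\qquad \gamma:=\Big(\frac{M(1,4)}{\pi}\Big)^2=0.5097\ldots$$

Thus the three bounds beat the Delsarte bound by a factor $n^{1-o(1)}$, but they are exact for only finitely many $n$. We also find what happens to $\ell_+$ when its linear constraints $0\le Y_{ijk}\le Y_{ij}$ are removed. Dropping the upper inequalities raises the value to $(1+o(1))2^{n-1}/n^{3/2}$, and dropping all of them raises it to $2^n/n$.

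In Sect. 3 we bound $\ell_{\rm sch}/\ell_+$ for an arbitrary vertex-transitive graph (Theorem 1). The ratio tends to 1 whenever $\vartheta'$ is a vanishing fraction of the number of nodes. This covers both $\Omega(n)$ and codes of minimum distance at least 3.

To our knowledge, no asymptotic improvement on $2^n/n$ was known for these programs, nor was exponential decay of $\ell_{\rm sch}(\Omega(n))/2^n$ excluded. Ihringer and Tanaka [9] determine $\alpha(\Omega(2^k))$ by a rank argument, and suggest investigating semidefinite bounds for other $n$. Kauers et al. [10] show that a fixed level of Lasserre's hierarchy certifies a bound $o(2^n)$ when one even distance $cn$ is forbidden, with $3/4\le c<1$ fixed. Liao and Yu [12] evaluate the three-point bound exactly for certain spherical two-distance problems.

Our proof encodes a feasible solution by a polynomial. The linear constraints make this polynomial small on a real region, while the semidefinite constraints bound it on a complex region. A sharp Bernstein inequality then gives both the logarithm and the constant. The extremal functions for that inequality yield matching feasible solutions.

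**Some notation** We set $\lambda:=\ln n$. For $x,y\in\{\pm1\}^n$, $xy$ is the coordinatewise product, $\chi_S(x):=\prod_{i\in S}x_i$, and $e_j:=\sum_{|S|=j}\chi_S$. The all-ones vector is $\mathbf 1$, and $[\rho^a]F$ is the coefficient of $\rho^a$ in $F$. The letter $C$ denotes constants independent of $n$.

## 2 Analytic preliminaries

### 2.1 A conformal map

The Schwarz–Christoffel integral

$$\Theta(\zeta):=\int_0^\zeta\frac{dv}{\sqrt{(1-4v^2)(1-v^2/4)}}=\zeta+O(\zeta^3)$$

maps the upper half-plane onto a rectangle $(-a_0,a_0)\times(0,2h)$. The segment $[-\frac12,\frac12]$ goes to the bottom side, and the segments $\pm[\frac12,2]$ go to the vertical sides. The reflection $\zeta\mapsto1/\bar\zeta$ exchanges $\pm\frac12$ with $\pm2$, so the unit semicircle goes to the horizontal midline. Hence $\Theta(i)=ih$. Gauss's formula for the arithmetic-geometric mean gives

$$h=\frac12\int_0^\infty\frac{dv}{\sqrt{(v^2+1/4)(v^2+4)}}=\frac{\pi}{2M(1,4)},\qquad\text{so that}\quad\gamma=\frac1{4h^2}.$$

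### 2.2 A Bernstein inequality and its extremal functions

The next two lemmas use classical arguments.

**Lemma 1** *Let $\Phi_n$ be polynomials with $|\Phi_n|\le1$ on $[-\frac12,\frac12]$ and $|\Phi_n|\le e^{L_n}$ on the unit disc, where $L_n\to\infty$. Then $|\Phi_n^{(m)}(0)|\le(1+o(1))(L_n/h)^m$ for each fixed $m$.*

*Proof* Set $\omega:=\operatorname{Im}\Theta/h$ on the upper half-disc and $\omega(\bar\zeta):=\omega(\zeta)$. By reflection, $\omega$ is harmonic on the disc slit along $[-\frac12,\frac12]$. It equals 0 on the slit and 1 on the circle. The maximum principle gives $\ln|\Phi_n|\le L_n\omega$, so

$$|\Phi_n(h\zeta/L_n)|\le e^{|\operatorname{Im}\zeta|+o(1)}$$

locally uniformly in $\mathbb C$. These rescaled functions form a normal family. Every limit is entire, of exponential type at most 1, and bounded by 1 on $\mathbb R$. By Bernstein's inequality [2, Chap. 11], all derivatives of such a function are bounded by 1 on $\mathbb R$. □

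**Lemma 2** *Fix $0<\eta<1$ and set $\varrho:=1+\eta$. For large $n$ there is an even function $\phi(p)=\sum_{b\ge2}\phi_bp^b$, holomorphic for $|p|<\varrho$ and with real coefficients, such that*

(a) *$0\le\phi\le1$ on $[-\varrho/4,\varrho/4]$, and $|\phi(p)|\le n^{1-\eta}$ for $|p|<\varrho$;*

(b) *$|\phi_b|\le\min\{C\lambda^b,\ n^{1-\eta}\varrho^{-b},\ n^{(1-\eta)/2}(2/\varrho)^b\}$ for all $b$;*

(c) *$\phi_2\sim\gamma\lambda^2(1-\eta)^2/\varrho^2$.*

*Proof* Let $\nu$ be the largest multiple of $\pi/(2a_0)$ not exceeding $(1-\eta)\lambda/(4h)$. The function $\sin^2(\nu\Theta(\zeta))$ is real on $(-2,2)$, so it extends by reflection to $|\zeta|<2$. The extension is even and takes values in $[0,1]$ on $[-\frac12,\frac12]$. Its modulus is at most $e^{4\nu h}$ throughout, at most $e^{2\nu h}$ for $|\zeta|\le1$, and $O(1)$ for $|\zeta|\le2/\lambda$. Take $\phi(p):=\sin^2(\nu\Theta(2p/\varrho))$. Then $\phi_2=4\nu^2/\varrho^2$, and (b) follows from Cauchy's estimates. □

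## 3 Semidefinite bounds for vertex-transitive graphs

### 3.1 The programs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $N$ nodes. Consider variables $Y_I$ for $I\subseteq\mathcal V$, $|I|\le3$, with $Y_{ij}=0$ for $ij\in\mathcal E$. Here $Y_{ijk}$ stands for $Y_{\{i,j,k\}}$, and indices may coincide. Define

$$A:=(Y_{ij})_{i,j},\quad B_r:=(Y_{ijr})_{i,j},\quad \tilde A:=\begin{pmatrix}Y_\emptyset&a^{\rm T}\\a&A\end{pmatrix},\quad \tilde B_r:=\begin{pmatrix}Y_r&b_r^{\rm T}\\b_r&B_r\end{pmatrix},$$

where $a:=(Y_i)_i$ and $b_r:=(Y_{ir})_i$. Laurent's three-point bound [11, (23), (25)] is

$$\ell(\mathcal G):=\max\sum_iY_i\quad\text{s.t.}\quad Y_\emptyset=1,\quad0\preceq\tilde B_r\preceq\tilde A\ \ (r\in\mathcal V).\tag{1}$$

Adding $Y\ge0$ gives a bound that we call $\ell^{\ge0}$. Adding

$$0\le Y_{ijk}\le Y_{ij}\qquad(i,j,k\in\mathcal V)\tag{2}$$

gives $\ell_+$. For vertex-transitive $\mathcal G$, Schrijver's bound is

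$$\ell_{\rm sch}(\mathcal G):=\max\frac1N\sum_{i,j}Y_{ij}\quad\text{s.t.}\quad(2),\quad Y_r=1,\quad0\preceq B_r\preceq A\ \ (r\in\mathcal V).\tag{3}$$

We write $\ell_{\rm sch}^{\ge0}$ when (2) is replaced by $Y\ge0$. In each program $Y_I=0$ whenever $I$ contains an edge, since $B_r\succeq0$. By averaging, one may assume that $Y$ is invariant under automorphisms. In the Hamming scheme, (3) then becomes the program of [5] and [11, (42)].

For a graph in the Hamming scheme, $\ell_{++}$ is defined as follows [11, Sect. 3.3.3]. Fix a word $z$. One requires positive semidefiniteness of the matrix $(Y_{I\cup J})$ indexed by the empty set, the singletons, and the pairs containing $z$ or $-z$. The objective and normalization are those of (1). The variables are invariant under the automorphisms of the cube, vanish on sets containing an edge, and obey inequalities $0\le Y_I\le Y_J$ with $J\subseteq I$. One has $\ell_{++}\le\ell_+$.

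### 3.2 Comparing the bounds of Schrijver and Laurent

Recall that $\vartheta'(\mathcal G)$ is the maximum of $\mathbf 1^{\rm T}Z\mathbf 1$ over the nonnegative positive semidefinite matrices $Z$ of trace 1 that vanish on edges.

**Theorem 1** *Let $\mathcal G$ be vertex-transitive with $N$ nodes, and set $\delta:=(\vartheta'(\mathcal G)-\ell_{\rm sch}(\mathcal G))/N$. Then*

$$\ell_+(\mathcal G)\le\ell_{\rm sch}(\mathcal G)\le(1+\sqrt\delta)^2\,\ell_+(\mathcal G).$$

*The same holds with $\ell^{\ge0},\ell^{\ge0}_{\rm sch}$ in place of $\ell_+,\ell_{\rm sch}$.*

*Proof* The first inequality is Laurent's [11, Lemma 4]: divide an invariant solution of (1) by $Y_r$ and use $A\succeq aa^{\rm T}$.

For the second, take an invariant optimal solution of (3), with value $s$. Then $A\mathbf 1=s\mathbf 1$ and $\operatorname{Tr}B_r=\mathbf 1^{\rm T}b_r=s$. Set $\mu:=1+\sqrt\delta$, $Y_\emptyset:=\mu N/s$ and $q:=(1,-\mathbf 1/s)$. We have $\tilde Aq=(\sqrt\delta N/s,0)$. So $q$ is $\tilde A$-orthogonal to every vector $v$ with first coordinate zero, and $\tilde A\succeq0$. Also $\tilde B_r\succeq0$, since it arises from $B_r$ by repeating a row and column. As $\mathbf 1^{\rm T}B_r\mathbf 1\le\vartheta's$,

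$$q^{\rm T}\tilde B_rq\le\vartheta'/s-1=\sqrt\delta\;q^{\rm T}\tilde Aq.$$

Therefore, in the associated seminorms, for all such $v$ and all real $t$,

$$\|v+tq\|_{\tilde B_r}\le\|v\|_{\tilde A}+\delta^{1/4}\|tq\|_{\tilde A}\le\sqrt\mu\,\|v+tq\|_{\tilde A}.$$

That is, $\tilde B_r\preceq\mu\tilde A$.

We remove the factor $\mu$ by deleting nodes at random. Set $Y'_I:=\mu^{-|I|}Y_I/Y_\emptyset$. This preserves the linear constraints and has objective value $s/\mu^2$ in (1).

Let $L,L'$ be the linear functionals with moments $Y,Y'$ on cubic polynomials in variables $\xi_i=\xi_i^2$. Then $L'(f)=\mathbb E\,L(f(\pi\xi))/Y_\emptyset$, where the $\pi_i$ are independent 0/1 variables of mean $1/\mu$. For affine $f$, we get $L'(\xi_rf^2)\ge0$ from $\tilde B_r\succeq0$. In $(1-\xi_r)f^2$ we may assume that $f$ does not involve $\xi_r$, and then

$$Y_\emptyset\,L'((1-\xi_r)f^2)=\mathbb E\,L\big((1-\xi_r/\mu)f(\pi\xi)^2\big)\ge0.$$

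So $Y'$ is feasible for (1). The argument applies to both sets of linear constraints. □

Let $\mathcal G(n,d)$ be the graph whose stable sets are the binary codes of length $n$ and minimum distance at least $d$. The Hamming balls of radius $\lfloor(d-1)/2\rfloor$ are cliques of size $V:=\sum_{i<d/2}\binom ni$, and they cover the nodes evenly. Hence $\vartheta'\le2^n/V$, and we find:

**Corollary 1** *We have $\ell_{\rm sch}(\mathcal G(n,d))\le(1+V^{-1/2})^2\,\ell_+(\mathcal G(n,d))$. In particular, the ratio of the two bounds tends to 1 as $n\to\infty$, uniformly for $d\ge3$.*

## 4 The bounds for the orthogonality graph

**Theorem 2** *As $n\to\infty$ through multiples of 4:*

(i) *$\ell(\Omega(n))=2^n/n$;*

(ii) *$\ell^{\ge0}(\Omega(n))\sim\ell^{\ge0}_{\rm sch}(\Omega(n))\sim2^{n-1}/n^{3/2}$;*

(iii) *$\ell_{++}(\Omega(n))\sim\ell_+(\Omega(n))\sim\ell_{\rm sch}(\Omega(n))\sim\gamma\,2^n(\ln n)^2/n^2$.*

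We prove the upper estimates in Sects. 4.1 and 4.2. The lower estimates and (i) are proved in Sect. 4.3.

### 4.1 The polynomial of a feasible solution

Let $Y$ be an invariant feasible solution for $\ell_{\rm sch}^{\ge0}(\Omega(n))$. We restrict it to the group $X:=\{x:\prod_ix_i=1\}$, writing $K(x,y):=Y_{xy}$ and $T(x,y,z):=Y_{xyz}$. Expectations in Sects. 4.1 and 4.2 are over independent uniform elements of $X$. Set

$$\beta:=\mathbb E\,K,\qquad\epsilon:=n\beta,\qquad v_j:=\mathbb E[K(x,y)e_j(xy)].$$

The objective value is at most $2^n\beta$. Indeed, $\beta$ is the mean of $Y_{xy}(1+\prod_ix_iy_i)$ over the whole cube, and $A\succeq0$.

By mixing $Y$ with the solution that vanishes on all pairs and triples, we can lower $\beta$ to any value above $2^{1-n}$. We may therefore prescribe $\beta$ when proving upper estimates. We always assume that $n^2\beta\to\infty$.

We first record the usual eigenvalue argument, with its error terms.

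**Lemma 3** *Let $Q\succeq0$ be indexed by $X$ and vanish on orthogonal pairs. Set $q_j:=\mathbb E[Q(x,y)e_j(xy)]$ and $\bar Q:=\mathbb E\,Q(x,x)$. Then $q_j\ge0$, $\sum_jq_j=2\bar Q$, and*

$$-Cn^{-3}\bar Q\le\frac{q_2}{n-1}-q_0\le Cn^{-2}\bar Q.$$

*Proof* Clearly $q_j=q_{n-j}\ge0$. For $s\in X$,

$$\sum_S\chi_S(s)\,\mathbb E[Q(x,y)\chi_S(xy)]=2\,\mathbb E\,Q(x,xs).$$

Taking $s=\mathbf 1$ gives the formula for $\sum_jq_j$. Averaging over $s\perp\mathbf 1$ gives $\sum_i\mu_{2i}q_{2i}=0$, where $\mu_{2i}=\mu_{n-2i}=(-1)^i\binom{n/2}i/\binom n{2i}$. Now $\mu_0=1$, $\mu_2=-1/(n-1)$, $0<\mu_4=O(n^{-2})$, and $\mu_{2i}=O(n^{-3})$ for $6\le2i\le n-6$. □

In particular, $\sum_jv_j=2$ and $v_2\sim\epsilon$.

For functions on $X$, set $\langle f,g\rangle:=\mathbb E[T(x,y,\mathbf 1)f(x)g(y)]$ and $\|f\|^2:=\langle f,\bar f\rangle$. The semidefinite constraints, together with $T(\mathbf 1,\mathbf 1,\mathbf 1)=1$, give

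$$\big|\mathbb E[K(x,\mathbf 1)f(x)]\big|^2\le\|f\|^2\le\mathbb E\big[K(x,y)f(x)\overline{f(y)}\big].\tag{4}$$

Define the symmetric polynomial

$$\mathcal T(\rho_1,\rho_2,\rho_3):=\mathbb E\Big[T(x,y,z)\prod_i(1+\rho_1x_iz_i+\rho_2y_iz_i+\rho_3x_iy_i)\Big]=\sum\tau_{abk}\rho_1^a\rho_2^b\rho_3^k.$$

For $I\subseteq\{1,\dots,n\}$, let $f_{I,a}$ be the sum of the $\chi_S$ with $S\supseteq I$ and $|S\setminus I|=a$. Set $f_I(\rho):=\sum_a\rho^af_{I,a}$. Taking $z=\mathbf 1$ and expanding $\prod_i((1+\rho_1x_i)(1+\rho_2y_i)+\sigma x_iy_i)$ yields

$$\mathcal T(\rho_1,\rho_2,\sigma+\rho_1\rho_2)=\sum_I\sigma^{|I|}\langle f_I(\rho_1),f_I(\rho_2)\rangle.\tag{5}$$

The coefficient of $\rho_1^a\rho_2^b\sigma^k$ in (5) is

$$\theta_{abk}:=\sum_{|I|=k}\langle f_{I,a},f_{I,b}\rangle=\sum_{i\ge0}\binom{k+i}i\tau_{a-i,b-i,k+i}.\tag{6}$$

Thus $\theta_{aak}\ge0$ and $\theta_{abk}^2\le\theta_{aak}\theta_{bbk}$.

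The characters of $X$ diagonalize $K$, and each equals $\chi_S$ for exactly two sets $S$. So (4) gives $\|\sum c_S\chi_S\|^2\le2\sum|c_S|^2\,\mathbb E[K(x,y)\chi_S(xy)]$. By the binomial theorem,

$$\sum_I(1-|\rho|^2)^{|I|}\|f_I(\rho)\|^2\le2\sum_jv_j=4\qquad(\rho\in\mathbb C,\ |\rho|<1).\tag{7}$$

Cauchy–Schwarz in (5) now shows that

$$|\mathcal T|\le4\quad\text{if}\quad|\rho_1|,|\rho_2|<1\ \text{ and }\ |\rho_3-\rho_1\rho_2|^2<(1-|\rho_1|^2)(1-|\rho_2|^2).\tag{8}$$

Hence $\tau_{abk}$ and $\theta_{abk}$ are $O(1)$ for fixed indices. The edge conditions, however, force $\theta:=\theta_{222}$ to be large.

**Lemma 4** *We have $\theta\ge(1-o(1))n^3\beta^2$, $\ \theta_{220}\le(1+o(1))\theta/n$, and $\theta_{111}=O(n^{-3/2}\theta)$.*

*Proof* Set $H:=e_2/(n-1)$. For $0\le j\le3$, let $m_j$ be the mean of $T$ times any $j$ of the three factors $H(xz),H(yz),H(xy)$. By (4), $m_0\ge\beta^2$.

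Lemma 3 for $Q=T(\cdot,\cdot,\mathbf 1)$ gives $m_1\ge m_0-O(\beta n^{-3})$. Cauchy–Schwarz gives $m_1^2\le m_0m_2$. Next take $Q=T(x,y,\mathbf 1)H(x)H(y)$. Since $e_2^2=6e_4+2(n-2)e_2+\binom n2$, we have $\bar Q=O(\beta)$, and Lemma 3 gives $m_3\ge m_2-O(\beta n^{-3})$. Altogether,

$$m_0\ge\beta^2,\qquad m_{j+1}\ge(1-o(1))m_j\quad(j=0,1,2).\tag{9}$$

Let $W:=n^{-3/2}e_1(xz)e_1(yz)e_1(xy)$, and note that $e_1^2/n=1+2(1-1/n)H$. As $T\ge0$,

$$n^{-3/2}\sum_i\|x_ie_1\|^2=\mathbb E[TW]\le\mathbb E[T(1+W^2)]=O(m_3).\tag{10}$$

For $i<j$ we have the identity

$$f_{\{i,j\},2}=x_ix_je_2-(x_i+x_j)e_1+1+2x_ix_j.$$

Summed over $i<j$, the squared norms of the four terms on the right are $(n-1)^3m_3$, $O(n^{5/2}m_3)$, $O(n^2m_0)$ and $O(nm_1)$. Hence $\theta\sim n^3m_3$. The claims follow from (9) and (10), since $\theta_{220}=(n-1)^2m_2$ and $f_{\{i\},1}=x_ie_1-1$. □

### 4.2 Upper estimates

#### 4.2.1 Nonnegativity alone

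Suppose that $\beta=cn^{-3/2}$ for infinitely many $n$, with $c>0$ fixed. We show that $c\le\frac12$.

Lemma 3 gives $\theta_{00k}\le2\beta$, so $\tau_{0bk}=\theta_{0bk}=O(n^{-3/4})$ for fixed $b,k$. By (6), $\tau_{1bk}=\theta_{1bk}+O(n^{-3/4})$. Since $\theta_{111}=O(n^{-3/2})$, we get $\tau_{131}=O(n^{-3/4})$. By the symmetry of $\tau$, it follows that $\theta_{113}=o(1)$, and hence $\tau_{133}=o(1)$. Substituting in (6),

$$\theta_{240}=O(n^{-3/4}),\qquad\theta=\tau_{222}+o(1)=\theta_{440}+o(1).$$

Moreover $\theta_{440}=\|e_4\|^2\le v_4$ for $n>8$, by (4). Apply the first inequality of (4) to $f=c\sqrt n\,e_2+v_4e_4$. With Lemma 4, this gives

$$(c^2+v_4^2)^2\le(c^2+v_4^2)v_4+o(1).$$

Thus $c^2\le v_4(1-v_4)+o(1)$, and $c\le\frac12$.

#### 4.2.2 Schrijver's bound

Now assume (2), and suppose that $\beta=c\lambda^2/n^2$ for infinitely many $n$, with $c>0$ fixed. We show that $c\le\gamma$. Write $\mathcal T(\rho_1,\rho,\sigma)=\sum_a\rho_1^aF_a(\rho,\sigma)$, and set

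$$\Diamond:=\{(\rho,\sigma)\in\mathbb R^2:|\rho|+|\sigma|<1\},\qquad\mathbb B:=\{(\rho,\sigma)\in\mathbb C^2:|\rho|^2+|\sigma|^2<1\}.$$

The estimates below are uniform on compact subsets of these regions. By (8), on such a subset $\mathcal T$ is bounded for $\rho_1$ in a disc of fixed radius.

*Estimates on $\Diamond$.* For small real $\rho_1$, the product in the definition of $\mathcal T$ is nonnegative. Its mean over $y\in X$ is $\prod_i(1+\rho_1x_iz_i)+\prod_i(\rho z_i+\sigma x_i)$, and the second term is at most 1. Hence $0\le T(x,y,z)\le K(x,z)$ implies

$$\mathcal T(\pm\rho_1,\rho,\sigma)\ge0,\qquad\mathcal T(\rho_1,\rho,\sigma)+\mathcal T(-\rho_1,\rho,\sigma)\le4\beta+2v_2\rho_1^2+4\rho_1^4.\tag{11}$$

For $|\rho_1|\le n^{-1/2}$, both $\mathcal T$ and its Taylor remainder of order 4 in $\rho_1$ are $O(\beta)$. So the cubic Taylor polynomial is $O(\beta)$ on this interval, and $F_a=O(\beta n^{a/2})$ for $a\le3$.

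Apply Lemma 1, with $L_n=O(\lambda)$, to $F_a$ on small complex discs in real directions. Since directional derivatives determine partial derivatives, every derivative of fixed order $m$ at a fixed point of $\Diamond$ satisfies

$$\partial^mF_a=O(\beta n^{a/2}\lambda^m)\qquad(a\le2).\tag{12}$$

Next take $\rho_1^2=\lambda/n$ in (11). The sum there equals $2F_2\rho_1^2+O(\beta)$, and $\beta/\rho_1^2=\epsilon/\lambda$. Therefore

$$-o(1)\le F_2/\epsilon\le1+o(1)\quad\text{on }\Diamond.\tag{13}$$

*Estimates on $\mathbb B$.* Let $S_a(\rho,\sigma):=\sum_I\sigma^{|I|}\langle f_{I,a},f_I(\rho)\rangle$. By (5),

$$S_0=F_0,\qquad S_1=F_1+\rho\,\partial_\sigma F_0,\qquad S_2=F_2+\rho\,\partial_\sigma F_1+\tfrac12\rho^2\partial_\sigma^2F_0.\tag{14}$$

The polynomial $\Psi_a(\sigma):=[\rho^a]S_a=\sum_k\theta_{aak}\sigma^k$ has nonnegative coefficients. For fixed $s\in(-1,1)$, (12) and (14) give

$$\Psi_a(s)=O(\epsilon\lambda^2)\quad(a\le2),\qquad\Psi_2(s)=[\rho^2]F_2(\rho,s)+o(\epsilon).\tag{15}$$

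By Cauchy–Schwarz and (7), $|S_a(\rho,\sigma)|^2\le4\Psi_a(s)$ whenever $0<s<1$, $|\rho|<1$ and $|\sigma|^2\le s(1-|\rho|^2)$. So $S_0,S_1,S_2$ are $O(\lambda\sqrt\epsilon)$ on $\mathbb B$. By (14) and Cauchy's estimates, so are $F_0,F_1,F_2$. As $\epsilon=c\lambda^2/n$,

$$F_2/\epsilon=O(\sqrt n)\quad\text{on }\mathbb B.\tag{16}$$

*Restriction to a curve.* Let $F(\rho,\sigma)$ be the average of the four values $F_2(\pm\rho,\pm\sigma)$. It is a symmetric polynomial in $\rho^2,\sigma^2$. Fix $0<r<1$. We can thus define a polynomial $\Phi$ by

$$\Phi(\zeta):=F(r\xi_1,r\xi_2)/\epsilon,\qquad\text{where}\quad2\xi_1\xi_2=\zeta,\quad\xi_1^2+\xi_2^2=\tfrac25(1+\zeta^2).$$

We have $(\xi_1\pm\xi_2)^2=\frac15(2\pm\zeta)(1\pm2\zeta)$. For $\zeta\in[-\frac12,\frac12]$ both values lie in $[0,1]$, so $\xi$ is real and $|\xi_1|+|\xi_2|\le1$. In general,

$$|\xi_1|^2+|\xi_2|^2=\tfrac12\sum_\pm\big|\tfrac25(1+\zeta^2)\pm\zeta\big|.$$

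This function is subharmonic. At $\zeta=e^{it}$ it equals $\frac12\sum_\pm|\frac45\cos t\pm1|=1$, so it is at most 1 on the unit disc.

By (13) and (16), Lemma 1 applies to $(1-o(1))(2\Phi-1)$ with $L_n=\lambda/2+O(1)$. It gives

$$4[\zeta^2]\Phi\le(1+o(1))\gamma\lambda^2.\tag{17}$$

Near $\zeta=0$ we may take $\xi_1^2=\frac58\zeta^2+O(\zeta^4)$ and $\xi_2=\sqrt{2/5}+O(\zeta^2)$. With $s:=r\sqrt{2/5}$,

$$\epsilon\,[\zeta^2]\Phi=\tfrac58r^2\,[\rho^2]F(\rho,s)+O(|\partial_\sigma F(0,s)|).$$

The symmetry of $\mathcal T$ gives $F_2(0,\sigma)=[\rho^2]F_0(\rho,\sigma)$. So the error term is $O(\beta\lambda^3)=o(\epsilon)$, by (12). By (15),

$$[\rho^2]F(\rho,s)=\tfrac12(\Psi_2(s)+\Psi_2(-s))+o(\epsilon)\ge\theta s^2-o(\epsilon).$$

Lemma 4 now yields

$$4[\zeta^2]\Phi\ge r^4\theta/\epsilon-o(1)\ge(1-o(1))r^4c\lambda^2.$$

Comparing with (17) and letting $r\to1$, we obtain $c\le\gamma$.

### 4.3 Constructing feasible solutions

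Our solutions are functions of inner products, in the spirit of Charikar's tensor constructions [4]. For $x,y,z\in\{\pm1\}^n$ put

$$u_1:=x^{\rm T}z/n,\quad u_2:=y^{\rm T}z/n,\quad u_3:=x^{\rm T}y/n,\quad p:=u_1u_2,\quad w:=u_1u_2u_3.$$

For fixed $z$, a function of these quantities is viewed as a matrix indexed by $x,y$. Products are entrywise, so they preserve positive semidefiniteness. We have

$$0\preceq p\preceq u_3,\qquad1/n\preceq u_3^2.\tag{18}$$

Indeed, $u_3-p$ is the Gram matrix of the projections of the vectors $x/\sqrt n$ onto $z^\perp$, as in [1], and $u_3^2-1/n=2e_2(xy)/n^2$.

**Lemma 5** *Let $\epsilon>0$, and let $k$ be an even function on $[-1,1]$ with $k(0)=0$ and $k(u)\ge\epsilon u^2$. Let $t(u_1,u_2,u_3)$ be symmetric, and unchanged when two arguments change sign. Assume that on the cube*

(a) *$t\ge0$ and $0\le k(u_1)-t(u_1,u_1,1)\le1-k(1)$;*

(b) *$k(u_1)k(u_2)\preceq t\preceq k(u_3)$.*

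*Then $\ell^{\ge0}(\Omega(n))\ge2^n\epsilon/(\sqrt n+1)^2$. If also $t\le k(u_3)$ entrywise, then $\ell_{++}(\Omega(n))$ satisfies the same inequality.*

*Proof* Let $\bar\Omega$ be obtained from $\Omega(n)$ by identifying $x$ with $-x$. On distinct nodes of $\bar\Omega$, set $Y_x:=1$, $Y_{xy}:=k(u_3)$ and $Y_{xyz}:=t$.

The Schur complement of the entry $(z,z)$ in $B_z$ is a principal submatrix of $t-k(u_1)k(u_2)$ plus a diagonal matrix. The matrix $A-B_z$ vanishes in row and column $z$, and elsewhere equals $k(u_3)-t$ plus a diagonal matrix. Both diagonal matrices are nonnegative by (a). So $Y$ is feasible for $\ell_{\rm sch}^{\ge0}(\bar\Omega)$, and for $\ell_{\rm sch}(\bar\Omega)$ if $t\le k(u_3)$. Its value is at least $2^{n-1}\epsilon/n$.

We have $\vartheta'(\bar\Omega)\le\vartheta'(\Omega(n))/2=2^{n-1}/n$. So Theorem 1 provides an invariant solution of (1) for $\bar\Omega$, with the same linear constraints, at the cost of a factor $(1+n^{-1/2})^2$.

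Give each set of nodes of $\Omega(n)$ the value of its image in $\bar\Omega$. This preserves feasibility and doubles the objective. It also defines all variables of $\ell_{++}$. In the matrix for $\ell_{++}$, the rows of the pairs containing $-z$ repeat rows already present in the program for $\ell_+$, so this matrix is positive semidefinite. □

#### 4.3.1 Parts (i) and (ii)

Set $P_x:=xx^{\rm T}/n$. These projections are familiar from the quantum colouring of $\Omega(n)$ (cf. [3]). For $|I|\le3$, the number $Y_I:=\frac1n\operatorname{Tr}\prod_{x\in I}P_x$ does not depend on the order of the factors. The quadratic forms of $\tilde B_z$ and $\tilde A-\tilde B_z$ are $\frac1n\operatorname{Tr}(WP_zW)$ and $\frac1n\operatorname{Tr}(W(\mathrm{Id}-P_z)W)$, where $W$ is a linear combination of $\mathrm{Id}$ and the $P_x$. Both are nonnegative. So $\ell(\Omega(n))\ge2^n/n$, and (i) follows from $\ell\le\vartheta$.

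For (ii), let $\epsilon>0$ solve $n\epsilon^2+\epsilon=\frac14$, and take

$$k(u):=\epsilon u^2+\tfrac12u^4,\qquad t:=\tfrac12w^2.$$

Condition (a) holds for large $n$, and $t\preceq\frac12u_3^4\preceq k(u_3)$. The matrix $W:=\epsilon\,\mathrm{Id}+\frac12P_z$ has $\operatorname{Tr}W^2=\frac12$ and $\operatorname{Tr}(WP_x)=\epsilon+\frac12u_1^2$. Since $\operatorname{Tr}(P_xP_y)=u_3^2$, Cauchy–Schwarz gives

$$(\epsilon+\tfrac12u_1^2)(\epsilon+\tfrac12u_2^2)\preceq\tfrac12u_3^2.$$

Multiplying by $p^2$ completes (b). As $\epsilon\sim\frac12n^{-1/2}$, Lemma 5 and Sect. 4.2.1 prove (ii).

#### 4.3.2 Part (iii)

Fix $0<\eta<1$, and take $\varrho,\phi$ from Lemma 2. Constants may now depend on $\eta$, and $n$ is large. Set

$$R:=\phi_2,\qquad\epsilon:=(1-\eta)R/n,\qquad\psi(v):=\phi(v)-Rv^2,$$

$$P:=u_1^2\psi(u_2u_3)+u_2^2\psi(u_1u_3)+u_3^2\psi(u_1u_2).$$

The main term of our solution is $\epsilon(Rw^2+P)$. It is symmetric, and its coefficient of $u_3^2$ is $\epsilon\phi(u_1u_2)$. We add a correction $t_0$ to make it feasible.

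Let $\delta_2:=1/(n\lambda)$, $\delta_3:=n^{-9/10}$, and $\delta_{2^i}:=n^{-(2/3)^{i-1}}$ for $i\ge2$. Fix a power of two $J\ge4$ with $\delta_J\ge n^{-\eta/4}$, and let $\mathcal J:=\{2,4,8,\dots,J\}$. Note that

$$n\delta_2=o(1),\qquad\delta_3^2=o(\delta_2\delta_4),\qquad\delta_j^2=o(\delta_{j/2})\quad(j\in\mathcal J,\ j\ge4).\tag{19}$$

Put $r:=\varrho^{-1/2}$, $g(u):=1/(1-ru^2)$ and $G:=g(u_1)g(u_2)g(u_3)$. With a sufficiently large constant $C_0$, define

$$t_0:=G\sum_{j\in\mathcal J\cup\{3\}}\delta_jw^j,\qquad t:=\epsilon(Rw^2+P)+t_0,\qquad k(u):=\epsilon u^2+C_0\,g(u)\sum_{j\in\mathcal J}\delta_ju^j.$$

Every summand of $t_0$ is positive semidefinite.

**Lemma 6** *We have $\frac14g(u_3)\preceq G\preceq Cg(u_3)$ and $\pm\epsilon P\preceq o(1)\,t_0$.*

*Proof* Let $\Gamma$ be the matrix $g(u_3)$, and let $D$ be the diagonal matrix with entries $ru_1^2$. By (18), the matrix product $D\Gamma D$ satisfies

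$$D\Gamma D=r^2p^2g(u_3)\preceq r^2u_3^2g(u_3)\preceq r\Gamma.$$

So $D$ has norm at most $\sqrt r$ for the seminorm defined by $\Gamma$. The first claim follows from $G=(\mathrm{Id}-D)^{-1}\Gamma(\mathrm{Id}-D)^{-1}$.

Let $j\in\mathcal J\cup\{3\}$, $a\ge j$ and $m\ge0$, with $a+m$ even and at least $2j$. Then (18) and the first claim give

$$p^au_3^m\preceq w^ju_3^{a+m-2j}\preceq4r^{-(a+m)/2}\delta_j^{-1}t_0.\tag{20}$$

Write

$$P=\sum_{b\ge4,\ b\text{ even}}\phi_b\,(p^bu_3^2+q_bu_3^b),\qquad q_b:=u_1^2u_2^b+u_1^bu_2^2.$$

For every $\mu>0$,

$$\pm q_b\preceq\mu p^2+\mu^{-1}p^b.\tag{21}$$

Suppose first that $b<2J$. Use (21) with $\mu=n^{-1/20}$. Then apply (20), with $j=2$ for $p^2u_3^b$ and with $j=3$ for the other terms. This gives

$$\pm(p^bu_3^2+q_bu_3^b)\preceq C\lambda n^{19/20}t_0.$$

As $\epsilon|\phi_b|\le n^{-1+o(1)}$, these finitely many terms contribute $o(1)t_0$.

Now let $b\ge2J$. The constants below do not depend on $b$. Split

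$$u_3^b=\sum_{i=0}^b\binom bip^i(u_3-p)^{b-i}=U+U',$$

where $U$ contains the terms with $i\ge J$ and $U'$ contains the rest. Both are positive semidefinite.

Comparing coefficients gives $U\preceq b^Jp^Ju_3^{b-J}$. Hence (21) with $\mu=1$ and (20) with $j=J$ yield

$$\pm(p^bu_3^2+q_bU)\preceq Cb^Jr^{-b}n^{\eta/4}t_0.\tag{22}$$

For $0\le i<J$ we have $\binom bi\le b^{J-1}$ and $\binom{2b-J}{b-i}\ge4^b/(Cb)$. Comparing coefficients again,

$$p^bU'\preceq Cb^J4^{-b}p^Ju_3^{2b-J},\qquad p^2U'\preceq p^2u_3^b.$$

Apply (20) to these with $j=J$ and $j=2$ respectively. Then (21) with $\mu=2^{-b}n^{-1/2}$ gives

$$\pm q_bU'\preceq Cb^J(2r)^{-b}n^{1/2+\eta/4}t_0.\tag{23}$$

Multiply (22) and (23) by $\epsilon|\phi_b|$, using the second and third estimates of Lemma 2(b) respectively. Each right-hand side is then at most $n^{-\eta/4+o(1)}b^J(r\varrho)^{-b}t_0$. Since $r\varrho>1$, the sum over $b$ is $o(1)t_0$. □

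We now verify the hypotheses of Lemma 5.

*The semidefinite conditions.* By Lemma 6,

$$\epsilon Rw^2+\tfrac12t_0\preceq t\preceq\epsilon Rw^2+2t_0.$$

We have $w^jG\preceq Cu_3^{2j}g(u_3)$. This is dominated by a constant multiple of $u_3^jg(u_3)$ for $j\in\mathcal J$, and of $u_3^4g(u_3)$ for $j=3$. Also $w^2\preceq u_3^4$ and $\epsilon R+\delta_3\le\delta_4$. So $t\preceq k(u_3)$ if $C_0$ is large.

In the other direction, Cauchy–Schwarz gives

$$k(u_1)k(u_2)\preceq\frac{\epsilon^2}{1-\eta}\,p^2+C\sum_{j\in\mathcal J}\delta_j^2\,p^jg(u_1)g(u_2).$$

By (18), $p^2\preceq nw^2$, so the first term is at most $\epsilon Rw^2$. For the remaining terms we also use $p^j\preceq w^{j/2}$ when $j\ge4$, and $1\preceq g(u_3)$. By (19), their sum is at most $o(1)t_0$. This proves (b).

*The linear conditions.* By (19), $\delta_3|w|^3\le o(1)(\delta_2w^2+\delta_4w^4)$. Since $1\le G\le C$, we have entrywise, for large $C_0$,

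$$t_0\ge\tfrac12\sum_{j\in\mathcal J}\delta_jw^j,\qquad\epsilon u_3^2+2t_0\le k(u_3).\tag{24}$$

We claim that $0\le t\le k(u_i)$ for $i=1,2,3$. As $t$ is symmetric and $k$ increases on $[0,1]$, we may assume that $|u_3|=\min_i|u_i|$. By (24), it then suffices to prove $0\le t\le\epsilon u_3^2+2t_0$.

If $|u_3|\ge\lambda^{-4}$, then $t_0\ge n^{-\eta/4-o(1)}$, whereas $\epsilon|Rw^2+P|\le n^{-\eta+o(1)}$ by Lemma 2(a). So $0\le t\le2t_0$.

If $|u_3|<\lambda^{-4}$, we use the inequality $|u_1|+|u_2|\le1+|u_3|$, which holds on the cube. It gives $|p|\le\varrho/4$, so $0\le\phi(p)\le1$. By Lemma 2(b), $\psi(v)=O(\lambda^4v^4)$ for $|v|\le\lambda^{-4}$. Hence

$$t=\epsilon u_3^2\phi(p)+O(\epsilon\lambda^4u_3^2w^2)+t_0.$$

The middle term is $O(w^2/(n\lambda^2))=o(\delta_2w^2)$, so its absolute value is at most $t_0$. This proves the claim. As $k(1)=o(1)$, condition (a) follows too.

Lemmas 5 and 2(c) now give

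$$\ell_{++}(\Omega(n))\ge(1-o(1))\frac{(1-\eta)^3}{(1+\eta)^2}\,\gamma\,\frac{2^n\lambda^2}{n^2}.$$

Since $\eta$ is arbitrary and $\ell_{++}\le\ell_+\le\ell_{\rm sch}$, this and Sect. 4.2.2 complete the proof of Theorem 2. □

### 4.4 Comparison with the computed values

Table 1 lists the values computed in [5].

**Table 1** The bounds for small orthogonality graphs

| $n$ | $\ell_+(\Omega(n))$ | $\ell_{\rm sch}(\Omega(n))$ | $\ell_{\rm sch}/\ell_+$ |
|---|---|---|---|
| 16 | 2304 | 2304 | 1 |
| 20 | 20,166.62 | 20,166.98 | 1.00002 |
| 24 | 183,373 | 184,194 | 1.004 |
| 28 | 1,848,580 | 1,883,009 | 1.019 |
| 32 | 21,103,609 | 21,723,404 | 1.029 |

The growth in the last column is temporary, since by Theorem 1 the ratio never exceeds $(1+n^{-1/2})^2$. Theorem 2 should not be read as an approximation in this range. For $8\le n\le5000$ the formula in (iii) is larger than the one in (ii), although $\ell_+\le\ell^{\ge0}$ for every $n$.
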